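# Continual Density Ratio Estimation over Unbounded Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual density ratio estimation follows the ratio $p/q_t$ between the first and the current distribution of a stream after the old samples have been discarded. Chen, Liu, Diethe and Flach proved that one update of their estimator, CKLIEP, is asymptotically normal around a target that contains all earlier errors. We prove limit theorems for the accumulated error, centred at the true ratio, as the number of updates grows. Consider log-linear ratios with an unknown base distribution, $n$ samples per step, and parameter steps of size at most $\delta$. We construct an estimator that stores no samples and is asymptotically normal whenever $t\delta^2=o(n)$, with no other relation between $t$ and $n$. Its error is $O_p(\sqrt{(1+t\delta^2)/n})$. The condition is necessary for uniform consistency, and the rate is minimax once $t\delta^2\ge1$, even among estimators that keep the whole stream. We also show that unpenalised CKLIEP has a Gaussian approximation for $t=o(n)$, and that on longer streams it can be biased or inconsistent.

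## 1 Introduction

A model that runs on a data stream often needs to know how the current distribution $q_t$ differs from the distribution $p$ on which it was built. The ratio $p/q_t$ supplies both importance weights and divergences. In Continual Density Ratio Estimation (CDRE), introduced by Chen et al. (2021), this ratio is obtained by multiplying estimates of the consecutive ratios $q_{s-1}/q_s$. Two kinds of error build up in such a product:

1) every factor adds sampling noise, even when the distribution has not moved;

2) every factor is fitted to only $n$ samples, and the resulting biases can all point the same way.

The main theorem of Chen et al. concerns a single factor. It treats the previous estimate as a constant and defines the target relative to it, so it controls neither kind of accumulation.

Related theory leaves long streams open as well. Kim et al. (2021) give Gaussian approximations in high dimension for one pair of distributions. Likelihood theory for the density ratio model treats a fixed number of stored samples (Qin, 1998; Gilbert et al., 1999). Williams et al. (2024) estimate the time derivative of a natural parameter from data covering the whole period. Zhang et al. (2023) bound the dynamic regret of online ratio estimation given a sample from $p$. The closest result we know for a growing chain is due to Chehab et al. (2023). They compute the error of annealed estimators of a normalising constant when the unnormalised densities are known, each link uses fresh samples and, in our notation, $t=o(n)$.

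Our contributions are the following:

*i)* we construct Anchored CKLIEP (A-CKLIEP) and prove that its total error obeys a studentised central limit theorem whenever $t\delta^2=o(n)$, however large $t$ is (Theorem 1);

*ii)* we show that no estimator is uniformly consistent outside this range, and we give a matching lower bound on the rate (Theorem 2);

*iii)* we compute the accumulated variance and bias of CKLIEP and show that its Gaussian approximation can fail as soon as $t$ is of order $n$ (Theorem 3 and Corollary 1).

Sec. 2 reviews CKLIEP and fixes the setting. Sec. 3 presents the estimator and the theorems, Sec. 4 applies them, and Sec. 5 discusses their limits. The proofs are in Appx. A.

## 2 Preliminaries

### 2.1 Density ratio estimation by CKLIEP

Put $q_0=p$. At time $s$ we receive a batch of $n$ samples from $q_s$, and all samples are independent. We write $\mathbb E_s$ for expectation under $q_s$ and $\mathbb P_s$ for the average over batch $s$.

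CKLIEP builds on the Kullback–Leibler Importance Estimation Procedure (KLIEP) of Sugiyama et al. (2008). It models $p/q_s$ as proportional to $\exp\psi_\beta$. Given $a=\hat\beta_{s-1}$, it obtains $\hat\beta_s$ by maximising over $b$

$$
\mathbb P_{s-1}(\psi_b-\psi_a)-\log\mathbb P_se^{\psi_b-\psi_a}+\lambda_c(\Lambda_s-1)^2,
\qquad
\Lambda_s=\frac{\mathbb P_se^{\psi_b}}{\mathbb P_se^{\psi_b-\psi_a}\;\mathbb P_{s-1}e^{\psi_a}} .
\tag{1}
$$

### 2.2 The problem setting

Except in Proposition 1, we use the model of Corollary 1 of Chen et al.:

$$
p(x)/q_s(x)\propto\exp\{\beta_s^*\cdot T(x)\},\qquad \beta_0^*=0 .
$$

The statistic $T(x)\in\mathbb R^d$ is known. The distribution $p$ and the path $(\beta_s^*)$ are unknown. Thus $\log(p/q_t)=f_t^*(T)$ for an affine function $f_t^*$ with slope $\beta_t^*$. The goal is to estimate $f_t^*$ at a time $t\ge1$.

This model is the natural one for a long chain. Chen et al. assume that their model contains the exact correction to the *estimated* previous ratio. Suppose this is required for all estimates and true parameters near some point. Then $\psi_a+\psi_b-\psi_{b'}$ lies in the model, modulo constants, for all nearby $a,b,b'$. If the model is a $C^1$ submanifold of $L^2(p)/\mathbb R$, differentiating in $b$ at $b'$ shows that its tangent spaces coincide. The model is then locally affine.

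## 3 Anchored Continual Density Ratio Estimation

We first replace the chain $q_0,\dots,q_t$ by a smoother chain. We then remove the bias of each link and study the resulting estimator.

### 3.1 The basic form

Let $q_{[m]}$ be the exponential tilt of $p$ under which $T$ has mean $m$. It is unique when it exists, because two tilts with the same mean have symmetrised KL-divergence zero. For any such means $m_0,\dots,m_{J-1}$, which we call *anchors*,

$$
\log\frac p{q_t}=\log\frac{q_0}{q_{[m_0]}}+\sum_{j=1}^{J-1}\log\frac{q_{[m_{j-1}]}}{q_{[m_j]}}+\log\frac{q_{[m_{J-1}]}}{q_t}.
\tag{2}
$$

This identity is exact even when the anchors are noisy. Moreover, any single batch near $m_{j-1}$ and $m_j$ can estimate the $j$th link, by being tilted once to each anchor. Many batches can therefore share a link without being stored.

Divide time into consecutive blocks $B_j=\{\tau_j,\dots,\tau_j+\ell_j-1\}$, where

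$$
\tau_0=0,\quad \ell_0=1,\qquad \tau_{j}=\tau_{j-1}+\ell_{j-1},\quad \ell_j=\lceil(\tau_j/n)^{2/5}\rceil\quad(j\ge1).
$$

Let $j(s)$ be the index of the block containing $s$. Split each batch into nine groups of $\lfloor n/9\rfloor$ samples: an *anchor group*, a *pilot group* and seven *main groups*. The main groups contain $N=7\lfloor n/9\rfloor$ samples in total. For $j\ge1$, let $m_j$ be the average of $T$ over the anchor groups of $B_{j-1}$, and put $m_0=m_1$.

### 3.2 An instantiation: A-CKLIEP

We represent moment generating functions in the Hilbert space $\mathbb H=\bigoplus_{k\ge0}(\mathbb R^d)^{\otimes k}$. For $y\in\mathbb R^d$, $M=(M_{(k)})_k\in\mathbb H$ and $|u|<4$, put

$$
\chi(y)=\big(4^ky^{\otimes k}/k!\big)_{k\ge0},\qquad M(u)=\sum_k\langle M_{(k)},(u/4)^{\otimes k}\rangle .
$$

Then $\chi(y)(u)=e^{u\cdot y}$ and $\|\chi(y)\|\le e^{4|y|}$. Let $\Pi$ be the projection onto the components $k\le16$.

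Let $u(M,z)$ be the solution of least norm of $\nabla M(u)=zM(u)$ in $|u|<7/2$. The KLIEP solution map is

$$
F(M,z)=\big(u,\,-\log M(u)\big)\in\mathbb R^{d+1},\qquad u=u(M,z).
$$

For $s\in B_j$, put $M_s^\circ=\mathbb E_s\chi(T-m_j)$, with the anchors held fixed. Then
$$\log(q_{[m]}/q_s)=F(M_s^\circ,m-m_j)\cdot(T-m_j,1).$$

Let $t\in B_J$ and $\mathcal S=\{0,\dots,\tau_J-1\}\cup\{t\}$. For $s\in\mathcal S$ define

$$
G_s(M)=\begin{cases}
-F(M,0), & s=0,\\
\ell_j^{-1}\{F(M,m_{j-1}-m_j)-F(M,0)\}, & s\in B_j,\ 1\le j<J,\\
F(M,m_{J-1}-m_J), & s=t .
\end{cases}
$$

Eq. (2) becomes

$$
f_t^*(y)=\sum_{s\in\mathcal S}G_s(M_s^\circ)\cdot(y-m_{j(s)},1).
\tag{3}
$$

We estimate each summand by expanding around a pilot $\tilde M_s$. For $s\in B_j$ there are two cases.

- If $s\le n^6$, put $\chi_s=\chi(T-m_j)$. The pilot is the average of $\chi_s$ over the pilot group of batch $s$.
- If $s>n^6$, put $\chi_s=\Pi\chi(T-m_j)$. The pilot is the average of $\chi_s$ over the pilot groups of $B_{j-1}$.

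The second case lets the pilot keep improving as $s$ grows, although $n$ stays the same.

Let $\hat M_s^1,\dots,\hat M_s^7$ be the averages of $\chi_s$ over the main groups of batch $s$, and let $\hat M_s$ be their mean. Dropping the index $s$, put

$$
\hat G=G(\tilde M)+DG(\tilde M)[\hat M-\tilde M]+\sum_{k=2}^7\frac1{k!}D^kG(\tilde M)[\hat M^1-\tilde M,\dots,\hat M^k-\tilde M].
\tag{4}
$$

This is a version of the split-sample Taylor estimator of Koltchinskii and Li (2023), whose antecedents include Robins et al. (2008). Undefined terms are set to zero. The **A-CKLIEP** estimator is

$$
\tilde f_t(y)=\sum_{s\in\mathcal S}\hat G_s\cdot(y-m_{j(s)},1),
$$

and $\tilde\beta_t$ denotes its slope.

For standard errors, put $h_s(x)=DG_s(\tilde M_s)[\chi_s(x)]$. Let $\hat C_s$ be the unbiased sample covariance of $h_s$ over the $N$ main samples of batch $s$. Let $\hat W_t$ be the leading $d\times d$ block of $\sum_{s\in\mathcal S}\hat C_s$, and let

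$$
\hat\sigma_t^2(y)=\sum_{s\in\mathcal S}(y-m_{j(s)},1)^\top\hat C_s\,(y-m_{j(s)},1).
$$

The derivatives in (4) come from implicit differentiation of a $d$-dimensional equation. Between batches, the method keeps only counters, two anchors, running sums, and moments of degree at most 16 for two blocks. The number of stored quantities depends only on $d$. Neither the horizon nor the speed of the drift has to be known.

Telescoping estimation (Rhodes et al., 2020) also uses intermediate distributions, and Grosse et al. (2013) specify such distributions through their moments. Our construction differs in two ways: *1)* the anchored distributions are never sampled; *2)* each link is estimated repeatedly, from single batches that are then discarded.

### 3.3 Asymptotic normality of A-CKLIEP

***Notations***: Let $\mu_s$ and $\Sigma_s$ be the mean and covariance of $T$ under $q_s$. Put

$$
\delta_s=\beta_s^*-\beta_{s-1}^*,\qquad \rho_s=\frac{q_{s-1}}{q_s},\qquad Q_t=\sum_{s=1}^t|\delta_s|^2,\qquad D_t(y)=1+\max_{s\le t}|y-\mu_s| .
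$$

Put $M_s=\mathbb E_s\chi_s$ and $e_s=\|\tilde M_s-M_s\|$. Let $w_0=w_t=1$, and let $w_s=|m_j-m_{j-1}|/\ell_j$ for $s\in B_j$, $1\le j<J$. Convergence in distribution is written $\leadsto$.

***Assumptions***: For all $s\le t$,

$$
\mathbb E_se^{64|T-\mu_s|}\le\kappa,\qquad \Sigma_s\succeq\kappa^{-1}I,\qquad|\delta_s|\le\delta\le1 .
\tag{A}
$$

Limits are taken as $n\to\infty$ with $d$ and $\kappa$ fixed. Everything else, including $t$, $\delta$, $p$ and the path, may depend on $n$. Constants $c,C>0$ depend only on $d$ and $\kappa$ unless stated otherwise.

The number 64 is a normalisation: after rescaling $T$, any uniform exponential moment suffices if the steps are small enough. Assumption (A) places no bound on $\beta_t^*$ or on the divergence between $p$ and $q_t$.

**Lemma 1.** *Let $Z\in\mathbb R^d$ satisfy $\mathbb Ee^{64|Z|}\le K$ and $\operatorname{Cov}Z\succeq K^{-1}I$, and put $M^0=\mathbb E\chi(Z)$. There are $\eta\in(0,1]$ and $C$, depending only on $d$ and $K$, such that $F$ is well defined, with derivatives up to order 9 bounded by $C$, on each of the following sets:*

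*(a) $\|M-M^0\|\le\eta$ and $|z-\nabla\log M^0(u_0)|\le\eta$, for any $|u_0|\le3$;*

*(b) $\|M-\Pi M^0\|\le\eta$ and $|z-\mathbb EZ|\le\eta$.*

*For $z$ as in (b), $|F(\Pi M^0,z)-F(M^0,z)|\le C|z-\mathbb EZ|^{16}$.*

**Lemma 2.** *Let the derivatives of $G$ of orders $1,\dots,8$ be bounded by $w$ on the ball of radius $\eta\le1$ around $M$. Let $\tilde M$ be fixed, with $e=\|\tilde M-M\|\le\eta$. Let $\hat M^1,\dots,\hat M^7$ be independent, with mean $M$ and $\mathbb E\|\hat M^l-M\|^2\le C/n$. Then (4) satisfies*

$$
\hat G=G(M)+DG(\tilde M)[\hat M-M]+\alpha+R,
$$

*where $|\alpha|\le we^8$, $\mathbb ER=0$ and $\mathbb E|R|^2\le Cw^2(e^2+n^{-1})/n$.*

**Lemma 3.** *Assume (A) and $t\delta^2=o(n)$. Let $\mathcal F$ be the $\sigma$-field generated by the anchor and pilot groups. There are a constant $\eta\in(0,1]$ and events $\Omega\in\mathcal F$ with $P(\Omega)\to1$ on which (3) holds and, for every $s\in\mathcal S$:*

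- *$e_s\le\eta$, $w_s\le C$ and $|m_{j(s)}-\mu_s|\le C$;*
- *the derivatives of $G_s$ of orders $1,\dots,8$ are bounded by $Cw_s$ on the ball of radius $\eta$ around $M_s$.*

*Moreover, on $\Omega$, with sums over $s\in\mathcal S$,*

$$
\sum w_s^2(1+ne_s^2)=O_p(1+Q_t),\qquad
\sum\big\{e_s^{16}+|G_s(M_s)-G_s(M_s^\circ)|\big\}=O_p(n^{-2}).
\tag{5}
$$

**Theorem 1.** *Assume (A) and $t\delta^2=o(n)$. Then*

$$
\sqrt N\,\hat W_t^{-1/2}(\tilde\beta_t-\beta_t^*)\leadsto\mathcal N(0,I_d),\qquad\|\hat W_t\|=O_p(1+Q_t).
$$

*In particular, $|\tilde\beta_t-\beta_t^*|=O_p(\sqrt{(1+Q_t)/n})$. For every deterministic sequence $y\in\mathbb R^d$, the log ratio, including its normalising constant, satisfies*

$$
\tilde f_t(y)-f_t^*(y)=O_p\Big(D_t(y)\sqrt{(1+Q_t)/n}\Big).
$$

*If also $\liminf|y-\mu_0|/D_t(y)>0$, then $\sqrt N\{\tilde f_t(y)-f_t^*(y)\}/\hat\sigma_t(y)\leadsto\mathcal N(0,1)$.*

The error in $\tilde\beta_t$ is governed by the squared drift $Q_t\le t\delta^2$, so time during which the distribution stands still adds nothing to the bound. Consistency, which Chen et al. assume, is here part of the conclusion.

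### 3.4 Optimality

**Theorem 2.** *Let $T(x)=x\in\mathbb R^d$, and let $\kappa$ exceed a constant depending on $d$. Fix $n,t\ge1$ and $\delta\le1$. For every estimator of $\beta_t^*$ based on all batches $0,\dots,t$, there is a Gaussian stream satisfying (A) on which, with probability at least $1/4$, its error is at least*

$$
\tfrac16\max\Big\{\sqrt{t\delta^2/n},\ \min(\delta,n^{-1/2})\Big\}.
$$

*For estimators based only on batches $0$ and $t$, the same holds with the bound $t\delta/(6\sqrt n)$.*

So A-CKLIEP is asymptotically normal in the entire range of $(t,\delta,n)$ in which uniformly consistent estimation is possible. Within that range, its rate is minimax whenever $\max(t,n)\delta^2\ge1$. If $t\delta^2\ge1$, it also beats every two-sample estimator in the worst case, by a factor of order at least $\sqrt t$. This supports the experimental finding of Chen et al. that continual estimation can outperform direct estimation from stored samples.

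### 3.5 The horizon of CKLIEP

We return to CKLIEP, with $\psi_\beta=\beta\cdot T$ and $\lambda_c=0$. For $s\ge1$ put $Y_s=T-\mu_{s-1}$ and

$$
\nu_s=\Sigma_{s-1}^{-1}+\Sigma_{s-1}^{-1}\mathbb E_{s-1}[\rho_sY_sY_s^\top]\Sigma_{s-1}^{-1},\qquad
b_s=\Sigma_{s-1}^{-1}\mathbb E_{s-1}\big[Y_sY_s^\top(\rho_s\Sigma_{s-1}^{-1}-\tfrac12\nu_s)Y_s\big].
$$

For $0\le s\le t$ put

$$
g_s=\mathbf 1_{s<t}\,\Sigma_s^{-1}(T-\mu_s)-\mathbf 1_{s>0}\,\rho_s\Sigma_{s-1}^{-1}Y_s .
$$

Let $S_t=\sqrt n\sum_{s=0}^t\mathbb P_sg_s$, and let $V_t=\sum_{s=0}^t\mathbb E_s[g_sg_s^\top]$ be its covariance.

**Theorem 3.** *Assume (A), $Q_t=o(n)$ and $t\le n^2$. Then $cI\preceq V_t\preceq C(1+Q_t)I$, $V_t^{-1/2}S_t\leadsto\mathcal N(0,I_d)$, $|b_s|\le C|\delta_s|$, and*

$$
\sqrt n(\hat\beta_t-\beta_t^*)=S_t+\frac1{\sqrt n}\sum_{s=1}^tb_s+O_p\big(\sqrt{t/n}+t/n\big).
\tag{6}
$$

*If $t=o(n)$, the right side is $S_t+o_p(\sqrt{1+Q_t})$. If in addition $(\sum_s|\delta_s|)^2=o(n\lambda_{\min}(V_t))$, then*

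$$
\sqrt n\,V_t^{-1/2}(\hat\beta_t-\beta_t^*)\leadsto\mathcal N(0,I_d).
$$

Adding the one-step variances would give a total of order $t$. The true variance is $O(1+Q_t)$, because each intermediate batch enters two updates with nearly opposite signs. The bias in (6) is an incidental parameter effect in the sense of Neyman and Scott (1948).

For $t=1$ the covariance is $\nu_1$, which corrects the formula of Chen et al. Their formula changes when a constant is added to $T$, although the estimator does not, because their Lemma 1 omits the fluctuation of the empirical normaliser. The two formulas agree when $\mu_0=0$.

At a fixed horizon, a standard argument also covers nonlinear models and the penalty.

**Proposition 1.** *Fix $t$ and $q_0,\dots,q_t$, with $p/q_s\propto\exp\psi_{\beta_s^*}$ and $\psi_\beta$ twice continuously differentiable in $\beta$. Put $\dot\psi_s=\nabla_\beta\psi_{\beta_s^*}$. For each $s\ge1$, suppose that:*

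- *$I_s=\operatorname{Cov}_{s-1}(\dot\psi_s)$ is invertible;*
- *for $(a,b)$ near $(\beta_{s-1}^*,\beta_s^*)$, the functions $\psi_b,e^{\psi_a},e^{\psi_b},e^{\psi_b-\psi_a}$ and their first two derivatives have a common envelope in $L^2(q_{s-1})\cap L^2(q_s)$.*

*Let $\lambda_c\to0$ and $\hat\beta_0=\beta_0^*$, and let the $\hat\beta_s$ be consistent stationary points of (1). Put $\theta_s=\hat\beta_s-\beta_s^*$ and $\bar\psi_s=\dot\psi_s-\mathbb E_{s-1}\dot\psi_s$. Then*

$$
I_s\theta_s=\operatorname{Cov}_{s-1}(\dot\psi_s,\dot\psi_{s-1})\theta_{s-1}+\mathbb P_{s-1}\bar\psi_s-\mathbb P_s[\rho_s\bar\psi_s]+o_p(n^{-1/2}).
$$

*Hence $\sqrt n(\theta_1,\dots,\theta_t)$ converges to a centred normal vector.*

## 4 Applications

### 4.1 A drifting Gaussian mean

**Corollary 1.** *Let $T(x)=x$ and $q_s=\mathcal N(-s\delta,1)$, with $0\le\delta\le1$. Then*

$$
V_t=2+t\{e^{\delta^2}(1+\delta^2)-1\},\qquad b_s=e^{\delta^2}(3\delta+\delta^3).
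$$

*(a) If $t=o(n)$, then $\sqrt{n/V_t}\,(\hat\beta_t-\beta_t^*)\leadsto\mathcal N(0,1)$.*

*(b) If $t/n\to\omega\in(0,\infty)$, $\delta\to0$ and $n\delta^2\to\infty$, the limit is $\mathcal N(3\sqrt{\omega/2},1)$.*

*(c) If $t=\lfloor n^{3/2}\rfloor$ and $\delta=n^{-1/3}$, then $\hat\beta_t-\beta_t^*=(3+o_p(1))n^{1/6}$, whereas $\tilde\beta_t-\beta_t^*=O_p(n^{-1/12})$.*

The range $t=o(n)$ is therefore sharp for CKLIEP. A-CKLIEP is asymptotically normal around the truth in all three cases.

### 4.2 Tracing distribution shifts via KL-divergence

Since $D_{KL}(q_t\|p)=-f_t^*(\mu_t)$, we estimate this divergence by $-\tilde f_t(\mathbb P_tT)$. Up to sign, the error is $(\tilde f_t-f_t^*)(\mu_t)+\tilde\beta_t\cdot(\mathbb P_tT-\mu_t)$. Under the conditions of Theorem 1, it is

$$
O_p\Big(D_t(\mu_t)\sqrt{(1+Q_t)/n}+|\beta_t^*|/\sqrt n\Big).
$$

For the stream of Corollary 1 with $t\delta\ge1$, this gives relative error $O_p(n^{-1/2})$. For example, take $t=\lceil e^n\rceil$ and $\delta=t^{-1/2}$. The divergence is then about $e^n/2$, and $\beta_t^*$ is still estimated with absolute error $O_p(n^{-1/2})$.

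## 5 Conclusion and discussion

For log-linear ratios under gradual drift, discarding old samples does not shorten the period over which the ratio can be estimated. A-CKLIEP gives asymptotically valid confidence regions for the true parameter whenever uniformly consistent estimation is possible.

The results for growing horizons assume a fixed dimension, a correct log-linear model and uniformly conditioned covariances. Our optimality claims concern rates and ranges, and we have not optimised constants such as the degree 16. For nonlinear models, Proposition 1 shows that inherited errors are multiplied by a product of matrices. Controlling this product over long streams remains open.

## A Proofs

We use two bounds throughout. First, $\rho_s=e^{\delta_s\cdot(T-\mu_s)}/\mathbb E_se^{\delta_s\cdot(T-\mu_s)}$, and under (A) the denominator lies in $[1,1+C|\delta_s|]$. Hence

$$
|\rho_s-1|\le C|\delta_s|e^{2|T-\mu_s|},\qquad|\mu_s-\mu_{s-1}|+\|\Sigma_s-\Sigma_{s-1}\|\le C|\delta_s| .
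\tag{7}
$$

Second, independent centred variables $\xi_1,\dots,\xi_m$ in a separable Hilbert space satisfy

$$
\Big\|\frac1m\sum_i\xi_i\Big\|_{L^{16}}\le Cm^{-1/2}\max_i\|\xi_i\|_{L^{16}} .
\tag{8}
$$

This is the Marcinkiewicz–Zygmund bound. It follows from symmetrisation and Kahane's inequality (Ledoux and Talagrand, 1991).

### A.1 Proof of Lemma 1

Let $U=\{|u|\le7/2\}$. On $U$, the $i$th derivative of $(u/4)^{\otimes k}$ has norm at most $k^i(7/8)^{k-i}$. So $M\mapsto M(\cdot)$ is a bounded linear map from $\mathbb H$ to $C^i(U)$ for every $i$.

On $U$ we have $c\le M^0(u)\le C$. Fix a unit vector $v$ and put $a=v\cdot\nabla\log M^0(u)$, so that $|a|\le C$. By Cauchy–Schwarz,

$$
K^{-2}\le\{\mathbb E(v\cdot Z-a)^2\}^2\le\mathbb E[e^{u\cdot Z}(v\cdot Z-a)^2]\;\mathbb E[e^{-u\cdot Z}(v\cdot Z-a)^2]\le C\,v^\top\nabla^2\log M^0(u)\,v .
$$

(a) For small $\eta$, it follows that $M\ge c$ and $\nabla^2\log M\succeq cI$ on $U$. Also $|\nabla\log M(u_0)-z|\le C\eta$. The strongly convex function $\log M(u)-z\cdot u$ therefore has exactly one critical point in $U$, and it lies within $C\eta$ of $u_0$. The map $(M,z,u)\mapsto\nabla\log M(u)-z$ has bounded derivatives of each fixed order, and its derivative in $u$ has a bounded inverse. The implicit function theorem and repeated differentiation give the claim.

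(b) The functions $\Pi M^0$ and $M^0$ have the same derivatives up to order two at $0$, and $\|\Pi M^0\|\le C$. Thus $\Pi M^0\ge c$ and $\nabla^2\log\Pi M^0\succeq cI$ on a ball around $0$ whose radius depends only on $d$ and $K$. For small $\eta$, the argument of (a) applies on this ball with $u_0=0$. It produces the only root in the ball, which is therefore the root of least norm.

Finally, let $u=u(M^0,z)$. Then $|u|\le C|z-\mathbb EZ|$, so $u$ lies in the small ball. The function $M^0-\Pi M^0$ and its gradient are $O(|u|^{16})$ at $u$. Hence $|\nabla\log\Pi M^0(u)-z|\le C|u|^{16}$, and strong convexity gives $|u(\Pi M^0,z)-u|\le C|u|^{16}$. Since $\log\Pi M^0$ is Lipschitz on the ball, the last coordinate of $F$ obeys the same bound. ∎

### A.2 Proof of Lemma 2

Write $\hat M^l-\tilde M=(M-\tilde M)+\xi_l$ and expand (4) by multilinearity. The terms containing no $\xi_l$ form the Taylor polynomial of degree 7 of $G$ at $\tilde M$, evaluated at $M$. It equals $G(M)+\alpha$ with $|\alpha|\le we^8$. The first derivative also contributes $DG(\tilde M)[\hat M-M]$.

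Every other term has order $k\ge2$ and contains $i\ge1$ distinct independent factors $\xi_l$. Its mean is zero, and its second moment is at most

$$
Cw^2e^{2(k-i)}n^{-i}\le Cw^2(e^2+n^{-1})/n .
$$

There are boundedly many such terms, and $R$ is their sum. ∎

### A.3 Proof of Lemma 3

Put $\gamma=\sqrt{t\delta^2/n}$, so that $\gamma\to0$, and take $n$ large. Let $\epsilon_s=n^{-1/2}$ for $s\le n^6$ and $\epsilon_s=s^{-1/12}$ for $s>n^6$. Then

$$
\epsilon_s\le n^{-1/2},\qquad\sum_{s\ge0}\epsilon_s^{16}\le Cn^{-2}.
\tag{9}
$$

*Blocks.* For $j\ge1$ we have $\ell_j\le\tau_j$, so $\tau_j\le s<2\tau_j$ on $B_j$. Also $\ell_{j-1}\le\ell_j\le2\ell_{j-1}$. If $\tau_j\le n$ then $\ell_j=1$, and otherwise $\ell_j-1\le\sqrt{\tau_j/n}$. Consequently

$$
(\ell_j-1)\delta\le\gamma\quad(j\le J),\qquad
\sum_j\ell_j^{-2}=\sum_s\ell_{j(s)}^{-3}\le1+\sum_{s\ge1}\min\{1,(2n/s)^{6/5}\}\le Cn .
\tag{10}
$$

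Suppose $s\in B_j$ and $n^6<s\le t$. Then $\ell_j$ is within a factor 2 of $(s/n)^{2/5}$, $\delta\le\gamma\sqrt{n/s}$, and $(n/s)^{1/10}\le\epsilon_s$. So

$$
\ell_j\delta+(n\ell_j)^{-1/2}\le C\epsilon_s .
\tag{11}
$$

*Anchors.* By (8), $\|m_j-\mathbb Em_j\|_{L^{16}}\le C(n\ell_j)^{-1/2}$. For any fixed $\eta\in(0,1]$, Markov's inequality and (10) show that the event

$$
\Omega_1=\Big\{\max_{j\le J}|m_j-\mathbb Em_j|\le\eta/4\Big\}
$$

has probability $1-O(n^{-7})$.

Take $s\in B_j$ with $s\le t$, and $i\in\{j-1,j\}$ with $i\ge0$. Let $\pi$ be the last time in the block from which $m_i$ is computed. Then $0\le s-\pi\le2\ell_j$, so (7) and (10) give

$$
|\mathbb Em_i-\mu_\pi|\le C\gamma,\qquad|\beta_s^*-\beta_\pi^*|\le2+2\gamma\le3,\qquad|\mu_s-\mu_\pi|\le C .
$$

On $\Omega_1$ we therefore have $|m_i-\mu_\pi|\le\eta/2$ and $|m_i-\mu_s|\le C$, with $C$ independent of $\eta$. In particular $w_s\le C$. Under $q_s$, the vector $Z=T-m_j$ satisfies the hypotheses of Lemma 1 with $K=K(d,\kappa)$. We now fix $\eta$ as in that lemma.

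Since $\mu_\pi-m_j=\nabla\log M_s^\circ(\beta_s^*-\beta_\pi^*)$, Lemma 1(a) applies to every $z$ within $\eta/2$ of $m_i-m_j$. So the anchored distributions exist and (3) holds. If $s>n^6$, then (11) gives $|\mathbb Em_i-\mu_s|\le C\epsilon_s$. Hence $|m_i-\mu_s|\le\eta/2$ on $\Omega_1$, and Lemma 1(b) applies to the same values of $z$.

The derivative bounds for $G_0$ and $G_t$ follow at once. For the other $G_s$, use the mean value theorem in $z$ if $|m_j-m_{j-1}|\le\eta/2$, and the triangle inequality otherwise.

*Truncation.* We have $M_s=M_s^\circ$ for $s\le n^6$. For $s>n^6$, Lemma 1 gives, on $\Omega_1$,

$$
|G_s(M_s)-G_s(M_s^\circ)|\le C\big(|m_{j-1}-\mu_s|^{16}+|m_j-\mu_s|^{16}\big).
$$

By (11), the right side has expectation at most $C\epsilon_s^{16}$. By (9), its sum over $s$ is $O_p(n^{-2})$.

*Weights.* Put $\delta_0=0$ and recall that $m_1=m_0$. For $2\le j<J$, (7) and Cauchy–Schwarz give

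$$
\mathbb E|m_j-m_{j-1}|^2\le C\ell_j\sum_{s\in B_{j-2}\cup B_{j-1}}|\delta_s|^2+\frac C{n\ell_j}.
$$

Divide by $\ell_j$, sum over $j$, and use (10). This yields

$$
\mathbb E\sum_{s\in\mathcal S}w_s^2\le C(1+Q_t).
\tag{12}
$$

*Pilots.* Condition on the anchor groups and work on $\Omega_1$. We claim that the conditional $L^{16}$ norm of $e_s$ is at most $C\epsilon_s$. For $s\le n^6$ this is (8).

For $s>n^6$ and $\tau_{j-1}\le s'\le s$, we have $|m_j-\mu_{s'}|\le C$, so $\mathbb E_{s'}\|\chi_s\|^{16}\le C$. Summing the first bound in (7) over at most $2\ell_j$ steps gives $\|\mathbb E_{s'}\chi_s-M_s\|\le C\ell_j\delta$. By (8), the fluctuation of the pilot has $L^{16}$ norm at most $C(n\ell_j)^{-1/2}$. The claim follows from (11).

By (9), the event $\Omega=\Omega_1\cap\{\max_{s\in\mathcal S}e_s\le\eta\}$ has probability $1-O(n^{-2})$, and $\sum e_s^{16}=O_p(n^{-2})$ on it. The $w_s$ depend only on the anchors. So on $\Omega_1$ the conditional mean of $\sum w_s^2(1+ne_s^2)$ is at most $C\sum w_s^2$. Together with (12), this proves (5). ∎

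### A.4 Proof of Theorem 1

We treat both targets together. For the slope, let $A_s$ be the projection of $\mathbb R^{d+1}$ onto its first $d$ coordinates. For the log ratio, let $A_s=(y-m_{j(s)},1)^\top/D_t(y)$. On $\Omega$ we have $\|A_s\|\le C$. By (3),

$$
\mathcal E=\sum_{s\in\mathcal S}A_s\{\hat G_s-G_s(M_s^\circ)\}
$$

equals $\tilde\beta_t-\beta_t^*$ in the first case and $\{\tilde f_t(y)-f_t^*(y)\}/D_t(y)$ in the second.

*Linearisation.* Condition on $\mathcal F$ and work on $\Omega$. The main samples remain independent with their original laws. Apply Lemma 2 to each batch, obtaining $\alpha_s$ and $R_s$. By Cauchy–Schwarz and (5),

$$
\sum|\alpha_s|\le C\Big(\sum w_s^2\Big)^{1/2}\Big(\sum e_s^{16}\Big)^{1/2}=O_p\big(\sqrt{1+Q_t}/n\big).
$$

The $R_s$ are conditionally independent and centred, so

$$
\mathbb E\Big[\Big|\sum A_sR_s\Big|^2\,\Big|\,\mathcal F\Big]\le\frac C{n^2}\sum w_s^2(1+ne_s^2)=O_p\big((1+Q_t)/n^2\big).
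$$

The truncation error is $O_p(n^{-2})$ by (5). Writing $x_{s,1},\dots,x_{s,N}$ for the main samples of batch $s$, we obtain

$$
\sqrt N\,\mathcal E=S+O_p\big(\sqrt{(1+Q_t)/n}\big),\qquad
S=\frac1{\sqrt N}\sum_{s\in\mathcal S}\sum_{i=1}^NA_s\{h_s(x_{s,i})-\mathbb E_sh_s\}.
\tag{13}
$$

The remainder is $o_p(1)$, because $Q_t\le t\delta^2=o(n)$.

We have $\|h_s\|_{L^4(q_s)}\le Cw_s$. The conditional covariance $W=\sum\operatorname{Cov}_s(A_sh_s)$ of $S$ therefore has norm $O_p(1+Q_t)$. This proves both rates.

*Lower bound on $W$.* Put $Z=T-m_0$, $\tilde u=u(\tilde M_0,0)$ and $H=\nabla^2\tilde M_0(\tilde u)$. Implicit differentiation of $\nabla M(u)=0$ gives

$$
h_0=e^{\tilde u\cdot Z}\big(H^{-1}Z,\ 1/\tilde M_0(\tilde u)\big).
$$

Since $u(M_0,\mu_0-m_0)=0$, Lemma 1 gives $|\tilde u|\le C(e_0+|m_0-\mu_0|)=o_p(1)$. Hence $H=\Sigma_0+o_p(1)$, and $h_0$ is within $o_p(1)$ of $(\Sigma_0^{-1}(T-\mu_0),1)$ in $L^2(q_0)$.

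For the slope, the contribution of batch 0 to $W$ is thus $\Sigma_0^{-1}+o_p(1)$. For the log ratio it is

$$
(y-\mu_0)^\top\Sigma_0^{-1}(y-\mu_0)/D_t(y)^2+o_p(1).
$$

We have $\Sigma_0\preceq CI$. So $\lambda_{\min}(W)$ exceeds a positive constant with probability tending to one, where for the log ratio we use the extra condition on $y$.

*Normality.* The conditional fourth moments of the summands of $S$ add up to at most

$$
\frac CN\sum w_s^4\le\frac CN\sum w_s^2=o_p(1).
$$

Apply Lyapunov's theorem conditionally on $\mathcal F$, along subsequences on which these bounds hold almost surely. Bounded convergence then gives $W^{-1/2}S\leadsto\mathcal N(0,I)$.

*Studentisation.* The matrix $\hat W=\sum A_s\hat C_sA_s^\top$ equals $\hat W_t$ for the slope and $\hat\sigma_t^2(y)/D_t(y)^2$ for the log ratio. Its summands are conditionally independent, and its conditional mean is $W$. Therefore

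$$
\mathbb E\big[\|\hat W-W\|^2\mid\mathcal F\big]\le\frac CN\sum w_s^4=o_p(1).
$$

Since $\|\hat W^{1/2}-W^{1/2}\|\le\|\hat W-W\|^{1/2}$, the lower bound on $W$ gives $\hat W^{-1/2}W^{1/2}\to I$ in probability. The theorem follows from (13) and Slutsky's lemma. ∎

### A.5 Proof of Theorem 2

Suppose the laws of the available data under two streams have KL-divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the two streams, any estimator then errs by at least half the distance between the two targets, with probability at least $1/4$. We give two such pairs in dimension one. For $d>1$, append independent standard normal coordinates.

For the first pair, let $m$ be the number of available samples and put $a=m^{-1/2}$. Compare

$$
q_s=\mathcal N(-s\delta/2,\,1)\qquad\text{and}\qquad q_s=\mathcal N\big(-s\delta/2,\,(1+a)^{-1}\big).
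$$

The steps are $\delta/2$ and $(1+a)\delta/2$, so both streams satisfy (A). The divergence is $\frac m2\{a-\log(1+a)\}\le1/4$. Half the distance between the targets is $t\delta/(4\sqrt m)$. For $m=n(t+1)\le2nt$, this is at least $\frac16\sqrt{t\delta^2/n}$. For $m=2n$, it is at least $t\delta/(6\sqrt n)$.

For the second pair, compare the constant stream $\mathcal N(0,1)$ with the stream whose last mean is shifted by $\min(\delta,n^{-1/2})$. The divergence is at most $1/2$, and the targets differ by $\min(\delta,n^{-1/2})$. ∎

### A.6 Proof of Theorem 3

Put $\hat\delta_s=\hat\beta_s-\hat\beta_{s-1}$ and

$$
\Delta_s=\big((\mathbb P_s-\mathbb E_s)\chi(T-\mu_s),\ \mathbb P_{s-1}T-\mu_{s-1}\big).
$$

By (8), $\|\Delta_s\|_{L^{16}}\le Cn^{-1/2}$. Outside an event of probability $O(tn^{-8})$, we have $\|\Delta_s\|\le\eta$ for all $s\le t$.

Apply Lemma 1(a) with $Z=T-\mu_s$ and $u_0=\delta_s$. The root it provides is a nondegenerate critical point of the concave objective (1), viewed as a function of $b-a$. It is therefore the unique maximiser $\hat\delta_s$. Taylor's theorem gives

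$$
\hat\delta_s-\delta_s=v_s+v_s'+O(\|\Delta_s\|^3),
$$

where $v_s$ and $v_s'$ are linear and quadratic forms in $\Delta_s$ with norms at most $C$.

To identify them, abbreviate $Y=Y_s$, $\Sigma=\Sigma_{s-1}$, $\xi=\mathbb P_{s-1}Y$ and $\mathbb D=\mathbb P_s-\mathbb E_s$. When $\Delta_s$ is replaced by $\varepsilon\Delta_s$, the root $\delta_s+v$ solves

$$
(\mathbb E_s+\varepsilon\mathbb D)\big[\rho_se^{v\cdot Y}(Y-\varepsilon\xi)\big]=0 .
$$

Comparing the coefficients of $\varepsilon$ and $\varepsilon^2$ gives

$$
\Sigma v_s=\xi-\mathbb P_s[\rho_sY],\qquad
\Sigma v_s'=(\mathbb D\rho_s)\,\xi-\mathbb D[\rho_sYY^\top]v_s-\tfrac12\mathbb E_{s-1}[Y(v_s\cdot Y)^2],
$$

where $v_s$ is held fixed inside $\mathbb E_{s-1}$. The two batches are independent, so $\operatorname{Cov}v_s=\nu_s/n$ and $\mathbb E[(\mathbb D\rho_s)\xi]=0$. Likewise,

$$
-\mathbb E\big[\mathbb D[\rho_sYY^\top]v_s\big]=n^{-1}\mathbb E_{s-1}[\rho_sYY^\top\Sigma^{-1}Y].
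$$

Thus $\mathbb Ev_s'=b_s/n$. By (7), $\|\nu_s-2\Sigma^{-1}\|\le C|\delta_s|$, and a second use of (7) gives $|b_s|\le C|\delta_s|$.

Grouping the linear terms by batch gives $\sqrt n\sum v_s=S_t$. The $v_s'$ are 1-dependent, with second moments at most $C/n^2$. Hence $\sum(v_s'-b_s/n)=O_p(\sqrt t/n)$. The cubic terms sum to $O_p(tn^{-3/2})$. This proves (6).

Each $g_s$ is centred under $q_s$. By (7), $\|g_s\|_{L^4(q_s)}\le C|\delta_s|$ for $0<s<t$. For $s=0$ and $s=t$ this norm is at most $C$. Therefore

$$
cI\preceq\Sigma_0^{-1}\preceq V_t\preceq C(1+Q_t)I .
$$

The fourth moments of the summands of $S_t$ add up to at most $C(1+Q_t)/n\to0$, so Lyapunov's theorem applies. The last two claims follow from (6) and

$$
n^{-1/2}\sum|b_s|\le Cn^{-1/2}\sum|\delta_s|\le C\sqrt{tQ_t/n}.\qquad∎
$$

### A.7 Proof of Proposition 1

At $(a,b)=(\beta_{s-1}^*,\beta_s^*)$, the gradient in $b$ of the unpenalised objective is

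$$
\mathbb P_{s-1}\bar\psi_s-\frac{\mathbb P_s[\rho_s\bar\psi_s]}{\mathbb P_s\rho_s}=\mathbb P_{s-1}\bar\psi_s-\mathbb P_s[\rho_s\bar\psi_s]+o_p(n^{-1/2}).
$$

The envelope condition gives uniform laws of large numbers. On shrinking neighbourhoods of the true point, the derivatives of this gradient in $b$ and in $a$ therefore converge uniformly in probability to $-I_s$ and $\operatorname{Cov}_{s-1}(\dot\psi_s,\dot\psi_{s-1})$.

At the true point, $\mathbb E_se^{\psi_b}=\mathbb E_se^{\psi_b-\psi_a}\,\mathbb E_{s-1}e^{\psi_a}$, so $\Lambda_s-1=O_p(n^{-1/2})$ there. The derivatives of $\Lambda_s$ are uniformly $O_p(1)$ nearby. At the estimates, the gradient of the penalty is thus

$$
\lambda_c\,O_p\big(n^{-1/2}+|\theta_{s-1}|+|\theta_s|\big).
$$

Expand the stationarity equation and use induction on $s$. This first gives $\theta_s=O_p(n^{-1/2})$ and then the recursion. Joint normality follows from the multivariate central limit theorem. ∎

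### A.8 Proof of Corollary 1

Under $q_{s-1}$, the variable $Y_s$ is standard normal and $\rho_s=e^{\delta Y_s+\delta^2/2}$. Hence

$$
\mathbb E_{s-1}[\rho_sY_s^2]=e^{\delta^2}(1+\delta^2),\qquad
b_s=\mathbb E_{s-1}[\rho_sY_s^3]=e^{\delta^2}(3\delta+\delta^3),\qquad
\mathbb E_s[(T-\mu_s)\rho_sY_s]=1 .
$$

These identities give the formula for $V_t$. In particular, $V_t\ge2+2t\delta^2$.

In (a), $(t\delta)^2/(nV_t)\le t/(2n)\to0$, so the last part of Theorem 3 applies.

In (b), $V_t\sim2t\delta^2\to\infty$ and the remainder in (6) is $O_p(1)$. The standardised bias $tb_1/\sqrt{nV_t}$ tends to $3\sqrt{\omega/2}$.

In (c), $Q_t\sim n^{5/6}$. Dividing (6) by $\sqrt n$ gives $\hat\beta_t-\beta_t^*=tb_1/n+O_p(1)$, and $tb_1/n\sim3n^{1/6}$. The bound for $\tilde\beta_t$ is given by Theorem 1. ∎
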